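\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gb}{\bar\gamma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Sharp Rates for Measuring Temporal Consistency under Dependent and Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Rates for Measuring Temporal Consistency}
\institute{}
\maketitle

\begin{abstract}
Hinder, Vaquet, and Hammer measure drift in a single noisy time series by the mean squared error (MSE) between a model and the underlying signal. Their guarantee for estimating this quantity needs independent noise with four moments. We determine the optimal accuracy for non-stationary noise that is strongly mixing of any polynomial order and has any number $p>1$ of moments. For every H\"older smoothness and every size of the MSE, our upper and lower bounds match up to constants. One estimator attains the rate without knowing that size. It damps products of statistics from separated time windows. Under slow mixing the rate has an intermediate regime, with a fractional power of the MSE, that is absent from the classical theory. The guarantee extends to linear models fitted to the same series.
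\end{abstract}

\section{Introduction}

A model that monitors a data stream has to be revised when the stream stops following it. If only one dependent series is observed, stationarity is a poor description of this task. Hinder, Vaquet, and Hammer~\cite{HVH} therefore proposed \emph{temporal consistency}, which asks whether one model explains the whole path. For a noisy path this leads to estimating the MSE between the model and the noise-free signal. Their Theorem~2 does so with a moving average of the residuals.

That theorem assumes independent noise, although dependence is the reason for the notion. It also leaves open how accurate an estimate can be. In this work we find the best possible accuracy under dependence and heavy tails. Suppose that the residual signal has smoothness $s$ and MSE at most $R^2$, and that the noise has $p$ moments and is mixing of order $a$. Put
\begin{equation}\label{eq:exp}
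b=a\Big(1-\frac1p\Big),\qquad \gamma=\frac{b}{a+1},\qquad
\gb=\min\Big\{\gamma,\frac12\Big\},\qquad \kappa=\frac{b+\gamma}{2}.
\end{equation}
We prove that the minimax error from $n$ observations, at a fixed confidence level, is of order
\begin{equation}\label{eq:intro}
n^{-\frac{4s\gb}{2s+\gb}}+n^{-\frac{2s\kappa}{s+\kappa}}+n^{-\frac{(2s+1)a}{a+1}}
+Rn^{-\gb}+R\,(nR^{1/s})^{-b}
\end{equation}
when $R^2\le1$ is at least as large as each of the first three terms. For smaller $R$ it is of order $R^2$. This holds for all $s>0$, $a>0$ and $p\in(1,\infty]$, with no logarithmic gap.

Section~\ref{sec:setup} fixes the setting and reviews earlier work. Section~\ref{sec:rate} proves the lower bound (Theorem~\ref{thm:lower}) and then constructs an estimator that attains it (Theorem~\ref{thm:upper}). Section~\ref{sec:eval} evaluates the rate and treats jumps and fitted models. Section~\ref{sec:concl} lists what remains open.

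\section{Problem Setup}\label{sec:setup}

We observe $X_i=f(t_i)+\eps_i\in\R$ at times $t_i=i/n$, $i=1,\dots,n$. Given a model $\hat f$, which is deterministic until Section~\ref{sec:fitted}, put $g=f-\hat f$ and
\[
Y_i=X_i-\hat f(t_i)=g(t_i)+\eps_i .
\]
We identify functions with their vectors of sampled values and write $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$. The MSE is $\|g\|^2=\langle g,g\rangle$. A norm with a subscript, such as $\|\cdot\|_p$, is an $L^p$ norm.

\subsection{The Local MSE}

The \emph{$k$-local MSE} of~\cite{HVH} averages $Y$ over each window of $k$ consecutive points and takes the mean square of these averages. Theorem~2 of~\cite{HVH} states a bias bound of order $\max\{1/k,k/n\}$ for $k\le n/2$, and convergence in probability when this tends to zero. It is stated for all bounded measurable $g$. Some regularity has to be added.

\begin{example}\label{ex:lmse}
Let $3\le k\le n$, $\eps=0$ and $g(t)=h\cos(2\pi nt/k)$. Every window average vanishes, while $\|g\|^2\ge h^2/4$. For constant $h$ and $k/n\to0$ this contradicts the stated bound. No other estimator works uniformly over bounded $g$: independent random signs can be read as pure noise, with MSE $0$, or as a randomly chosen noise-free signal, with MSE $1$.
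\end{example}

\subsection{Smooth Residuals and Mixing Noise}

Let $D=\lceil s\rceil$. The \emph{H\"older norm} of $g:[0,1]\to\R$ is the maximum of the sup-norms of $g,\dots,g^{(D-1)}$ and the $(s-D+1)$-H\"older constant of $g^{(D-1)}$. The \emph{strong mixing coefficient} $\alpha(d)$ is the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over all integers $l$ and all $A\in\sigma(\eps_i:i\le l)$, $B\in\sigma(\eps_i:i\ge l+d)$. The coefficient $\beta(d)\ge\alpha(d)$ is the supremum over $l$ of the total variation (TV) distance between the joint law of these two groups of variables and the product of their laws.

\begin{definition}\label{def:class}
Let $s,a,L>0$ and $p\in(1,\infty]$. The class $\cP$ consists of all laws of $Y$ for which $g$ has H\"older norm at most $L$ and
\[
\E\eps_i=0,\qquad \|\eps_i\|_p\le L,\qquad \sum_{d\ge1}d^{a-1}\alpha(d)\le L .
\]
We write $\cP(R)$ for the subclass with $\|g\|\le R$.
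\end{definition}

The noise need not be stationary or have a finite variance. Constants in $\lesssim$ and $\asymp$ depend only on $s,a,p,L$ and, in upper bounds, on the error probability $\delta$. Since $\alpha$ is non-increasing, $\alpha(d)\lesssim d^{-a}$.

\subsection{Known Results by Type of Noise}

\paragraph{Independent noise.}
The MSE is a quadratic functional. The classical rate for such functionals is $n^{-4s/(4s+1)}+n^{-1/2}$~\cite{BR,DN,Fan}, and the second term improves to $Rn^{-1/2}$ for signals of norm $R$~\cite{LM,CCT}. The first term is the square of Ingster's detection rate~\cite{IS}.

\paragraph{Dependent noise with several moments.}
Zhou~\cite{Zhou} attains Ingster's rate for $s=2$ in weakly dependent, locally stationary series. Dette and Heinrichs~\cite{DH} test the size of an $L^2$ deviation of the trend in such series. Minimax results are available in sequence models with correlated noise~\cite{MS,WYT}, and for separating means from covariances on dependency graphs of bounded degree~\cite{PK}.

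\paragraph{Heavy tails and slow mixing.}
For linear statistics the exponent $\gamma$ comes from Rio's Marcinkiewicz--Zygmund law~\cite{Rio95}. Lovas and Tukora~\cite{LT} study median-of-means estimators under polynomial mixing. Li et al.~\cite{LCWY} find nearly sharp rates for high-dimensional change point testing with heavy tails. Their extension to temporal dependence assumes exponentially decaying interlaced mixing coefficients. None of these works gives the rate of a quadratic functional in terms of the mixing order.

\paragraph{Research questions.}
\begin{enumerate}
\item How accurately can the MSE be estimated over $\cP(R)$, for each $R$?
\item Can one estimator achieve this for all $R$, also when the model is fitted to the same series?
\end{enumerate}

\section{The Optimal Rate}\label{sec:rate}

\begin{definition}
With the exponents~\eqref{eq:exp}, let
\[
\theta=\min\Big\{\frac{2s\gb}{2s+\gb},\frac{s\kappa}{s+\kappa}\Big\},\qquad
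\rho_0=n^{-\theta},\qquad \rho_1=n^{-\frac{(2s+1)a}{2(a+1)}},
\]
and $\rho=\max\{\rho_0,\rho_1\}$. For $R\ge\rho$ put
\[
\Psi(R)=\rho^2+Rn^{-\gb}+R\,(nR^{1/s})^{-b},
\]
and for $R<\rho$ put $\Psi(R)=\Psi(\rho)$.
\end{definition}

For $R\ge\rho$ this is of the order~\eqref{eq:intro}. Two window lengths will be important:
\[
k_0=n^{1-\theta/s},\qquad k_*=n^{1/(a+1)} .
\]
We have $0<\theta<\min\{s,\gb\}$, $\kappa<b$ and $2\kappa=(a+2)\gamma<a+1$. The definition of $\theta$ says that
\begin{equation}\label{eq:k0}
(k_0/n)^s=\rho_0,\qquad k_0^{-\kappa}\le\rho_0,\qquad (nk_0)^{-\gb}\le\rho_0^2,
\end{equation}
with equality in at least one of the two inequalities. In particular $\Psi(\rho)\le3\rho^2$. The ratio $\Psi(R)/R$ is non-increasing. The last term of $\Psi$ is non-decreasing if $s\ge b$, and is at most $\rho^2$ otherwise. Hence
\begin{equation}\label{eq:psi}
\Psi(R)\le3\rho R\ \text{ if } R\ge\rho,\qquad
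\Psi(R')\lesssim\Psi(R)\ \text{ if } R'\lesssim R+\rho .
\end{equation}

\subsection{Mixing Noise Can Hide Inconsistency}

We begin with the obstructions. Random bumps are classical in such arguments~\cite{IS}, as are rare large values in heavy-tailed mean estimation~\cite{DLLO}. Here the large values last as long as the mixing condition permits.

\begin{theorem}\label{thm:lower}
There are $c_0>0$ and $n_0$ such that for all $n\ge n_0$, all $R\in[\rho,1]$ and every estimator $\hat Q$,
\[
\sup_{\P\in\cP(R)}\P\big[\,|\hat Q-\|g\|^2|\ge c_0\Psi(R)\big]\ge\tfrac14 .
\]
For $0<R<\rho$ the same holds with $R^2$ in place of $\Psi(R)$. Both claims remain true if $\alpha$ is replaced by $\beta$ in Definition~\ref{def:class}.
\end{theorem}

\begin{proof}
Multiplying $Y$ by a number in $(0,1]$ preserves the class. So the second claim follows from the case $R=\rho$. For the same reason it is enough to construct laws with H\"older norm $\lesssim1$, $\|Y_i\|_p\lesssim1$, $\|g\|\lesssim R$ and $\sum_dd^{a-1}\beta(d)\le L$. We call these laws admissible. We specify $Y$ directly and put $\eps=Y-\E Y$.

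Suppose two mixtures of admissible laws are within TV distance $1/2$, and all values of $\|g\|^2$ in one exceed all values in the other by at least $\Delta$. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under one of the laws. We exhibit such a gap $\Delta$ for each term of $\Psi$. Throughout, $c>0$ is a sufficiently small constant and $n$ is large.

We use two facts about $\beta$. Changing a law by $z$ in TV changes $\beta(d)$ by at most $3z$. If $Y$ consists of independent segments of length at most $\ell$, then $\beta(d)$ is the largest of the coefficients of the individual segments, and it vanishes for $d\ge\ell$. If, in addition, each segment equals a fixed vector with probability at least $1-\pi$, it follows that
\begin{equation}\label{eq:beta}
\sum_dd^{a-1}\beta(d)\lesssim\pi\ell^a .
\end{equation}

Fix a smooth function $\varphi\ne0$ with support in $(0,1)$ and $|\varphi|\le1$. For a large integer $k\le n$, form $m=\lfloor n/k\rfloor$ blocks of $k$ consecutive points. Put $\varphi_I(t)=\varphi(nt/k-I+1)$ for $I=1,\dots,m$. Then $\|\varphi_I\|^2\asymp k/n$, and $\sum_Ic_I\varphi_I$ has H\"older norm $\lesssim1$ whenever $\max_I|c_I|\lesssim(k/n)^s$. Signs $\xi_I$ will index the laws, and mixtures use independent uniform signs.

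\smallskip\noindent\emph{1. The term $R(nR^{1/s})^{-b}$.}
Let $k=\lceil nR^{1/s}\rceil\ge k_0$ and $\pi=ck^{-a}$. With independent Bernoulli$(\pi)$ variables $\zeta_I$, consider
\[
Y^\pm=\sum_I\xi_I\varphi_I\big(R(1-\zeta_I)\pm\pi^{-1/p}\zeta_I\big).
\]
The means are $g^\pm=(R(1-\pi)\pm\pi^{1-1/p})\sum_I\xi_I\varphi_I$. Since $\pi^{1-1/p}\le k_0^{-b}\le R$, these laws are admissible by~\eqref{eq:beta}. The two mixtures over $\xi$ coincide, as one sees by reversing $\xi_I$ wherever $\zeta_I=1$. The gap is of order $R\pi^{1-1/p}\asymp Rk^{-b}$.

\smallskip\noindent\emph{2. The term $Rn^{-\gb}$.}
Let $Y_i-R$ be independent signs, either all with mean $0$ or all with mean $cn^{-1/2}$. The $\chi^2$ divergence is at most $e^{c^2}-1$ and the gap is at least $2cRn^{-1/2}$.

Next, cut the sample into cells of length $\ell=\lceil k_*\rceil$, the last possibly shorter. Activate the cells independently with probability $\pi=c\ell^{-a}$. Put $Y_i=R+\pi^{-1/p}$ on active cells and $Y_i=R$ elsewhere. The mean is $R+\pi^{1-1/p}$, where $\pi^{1-1/p}\asymp n^{-\gamma}\le R$. This law is admissible by~\eqref{eq:beta}. Its TV distance from $Y\equiv R$ is at most $\pi\lceil n/\ell\rceil\le2c$, and the gap is of order $Rn^{-\gamma}$.

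\smallskip\noindent\emph{3. The term $\rho_1^2$.}
Let $k=\lceil ck_*\rceil$ and $\pi=2/m$, so that $\pi k^a\lesssim c^{a+1}$. Put $Y=(k/n)^s\sum_I\zeta_I\varphi_I$, where the $\zeta_I$ are independent, equal $\pm1$ with probability $\pi/2$ each, and vanish otherwise. This law is admissible with $g=0$. With probability at least $1-e^{-2}-1/4>1/2$, between one and eight of the $\zeta_I$ are nonzero. The conditional law given this event is a mixture of noise-free admissible laws, each with $\|g\|^2\asymp(k/n)^{2s+1}\asymp\rho_1^2$.

\smallskip\noindent\emph{4. The term $\rho_0^2$.}
Choose $c'>0$ small after $c$, and define $\pi$ by $\pi^{1-1/p}=c'\rho_0$. Let $\ell=\lfloor(c/\pi)^{1/a}\rfloor$. Then $\ell\asymp\rho_0^{-1/b}=o(k_0)$ by~\eqref{eq:k0}. Let $k$ be the first multiple of $\ell$ that is at least $k_0$. Cut each block into cells of length $\ell$, activated independently with probability $\pi$. Under $P_\xi$, let $Y=\pi^{-1/p}\xi_I\varphi_I$ on the active cells of block $I$, and $Y=0$ elsewhere. This law is admissible by~\eqref{eq:beta}, with
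\begin{equation}\label{eq:gxi}
g=c'\rho_0\sum_I\xi_I\varphi_I,\qquad \|g\|^2\asymp\rho_0^2 .
\end{equation}
Let $\bar P$ be the mixture over $\xi$. Let $P_0$ be the law in which every cell has its own independent uniform sign. It is admissible with $g=0$.

On a block with at most one active cell, $\bar P$ and $P_0$ agree. Their TV distance on one block is therefore at most
\[
z=(\pi k/\ell)^2\le C\,(c')^{2/\gamma}k_0^2\rho_0^{2/\gamma},
\]
where $C$ does not depend on $c'$. By~\eqref{eq:k0}, one of three cases applies.
\begin{itemize}
\item If $\rho_0=k_0^{-\kappa}$, then $k_0^2\rho_0^{2/\gamma}=k_0^{-a}$. Under $\bar P$ the blocks are independent, so $\sum_dd^{a-1}\beta(d)\lesssim\pi\ell^a+zk^a$, which is as small as we like. Thus $\bar P$ is itself admissible with $g=0$. We compare this single law with the identical mixture of the $P_\xi$.
\item If $\rho_0^2=(nk_0)^{-\gamma}$, then $k_0^2\rho_0^{2/\gamma}=k_0/n$. The TV distance between $\bar P$ and $P_0$ is at most $mz\le1/2$.
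\item If $\rho_0^2=(nk_0)^{-1/2}$, use instead independent $Y_i\in\{-1,1\}$ with mean~\eqref{eq:gxi} or mean $0$. For two independent draws $g,g'$ of~\eqref{eq:gxi}, the divergence of the mixture from the law with mean $0$ satisfies
\[
1+\chi^2=\E\prod_i\big(1+g(t_i)g'(t_i)\big)\le\exp\big(\tfrac12mk^2(c'\rho_0)^4\big)\le e^{(c')^4}.
\]
\end{itemize}
In each case the TV distance is at most $1/2$ and the gap is of order $\rho_0^2$. \qed
\end{proof}

\subsection{Sums and Products of Mixing Noise}

Put $r=1/(1-\gamma)$ and $q=1/(1-\gb)=\min\{r,2\}$. Then $(r-1)/a+r/p=1$. Let $Z^\downarrow$ be the non-increasing rearrangement of $|Z|$ on $(0,1)$. We use two inequalities of Rio.

First~\cite{Rio93}, let the $\sigma$-fields of $Z$ and $Z'$ have strong mixing coefficient $\alpha$, and let $Z$, $Z'$ and $Z^\downarrow (Z')^\downarrow$ be integrable. Then
\begin{equation}\label{eq:cov}
|\Cov(Z,Z')|\le2\int_0^{2\alpha}Z^\downarrow (Z')^\downarrow\le4\alpha\|Z\|_\infty\|Z'\|_\infty .
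\end{equation}
Second is the Fuk--Nagaev inequality~\cite[Theorem~6.2]{Rio17}, in its form for polynomial mixing. Let $a>1$ and $p>2$. Let $Z_1,\dots,Z_k$ be centered, with $\|Z_i\|_p\lesssim1$ and mixing coefficients $\lesssim d^{-a}$, and let $\Sigma=\sum_{i,j}|\Cov(Z_i,Z_j)|$. For $x>0$ and $\lambda\ge1$,
\begin{equation}\label{eq:FN}
\P\Big[\Big|\sum_iZ_i\Big|\ge4x\Big]\le4\Big(1+\frac{x^2}{\lambda\Sigma}\Big)^{-\lambda/2}+C_\lambda kx^{-r}.
\end{equation}
Neither inequality needs stationarity.

The next lemma is a weighted moment version of the law of large numbers in~\cite{Rio95}, and inequalities of this kind appear in~\cite{DM}. We include a proof because our variables need not have a common dominating distribution in $L^p$.

\begin{lemma}\label{lem:linear}
For deterministic weights, $\E|\sum_iw_i\eps_i|^q\lesssim\sum_i|w_i|^q$. In particular, $\|\langle w,\eps\rangle\|_q\lesssim\|w\|n^{-\gb}$.
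\end{lemma}

\begin{proof}
The function $\psi(x)=|x|^{q-1}\sgn x$ satisfies $|\psi(x)-\psi(y)|\le2|x-y|^{q-1}$. Integration gives $|x+y|^q\le|x|^q+q\psi(x)y+2|y|^q$. Put $S_i=\sum_{j\le i}w_j\eps_j$, with all terms of index $j\le0$ equal to zero. Telescoping twice,
\[
\E|S_n|^q\le2\sum_i\E|w_i\eps_i|^q+q\sum_i\sum_{d=1,2,4,\dots}\Cov\big(w_i\eps_i,\psi(S_{i-d})-\psi(S_{i-2d})\big).
\]
Let $G_j(z)=z^{-1}\int_0^z\eps_j^\downarrow$ and $y_j=|w_j|G_j$. The quantity $z^{-1}\int_0^zZ^\downarrow$ dominates $Z^\downarrow(z)$ and is subadditive in $Z$. By~\eqref{eq:cov}, each covariance is therefore at most
\[
4\int_0^{2\alpha(d)}y_i\Big(\sum_{i-2d<j\le i-d}y_j\Big)^{q-1}.
\]
By the inequalities of H\"older and Minkowski, the integrands sum over $i$ to at most $d^{q-1}\sum_iy_i^q$. Put $\Lambda(z)=\#\{d\ge1:2\alpha(d)>z\}$. Summing over dyadic $d$ gives
\[
\E|S_n|^q\lesssim\sum_i|w_i|^q\Big(1+\int_0^1\Lambda^{q-1}G_i^q\Big).
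\]
Now $\int\Lambda^a\lesssim\sum_dd^{a-1}\alpha(d)\le L$, and $\|G_i\|_p\lesssim1$ by Hardy's inequality. Since $(q-1)/a+q/p\le1$, H\"older's inequality bounds the last integral. The second claim follows because $q\le2$. \qed
\end{proof}

Now consider the product of two noise averages over windows of length $k$ at distance $k$. Inequality~\eqref{eq:cov} with $p$-th moments bounds its mean by a multiple of $k^{-a(1-2/p)}$ if $p>2$. Damping large products will lower the bias to order $k^{-2\kappa}$ for every $p>1$. The damping has to be compatible with strong mixing, which controls only products of one function of the past and one of the future.

\begin{definition}
A function $F:\R^2\to\R$ is \emph{$\tau$-separable} if $F(x,y)=\tau\,\E_\omega[\chi_1(\omega,x)\chi_2(\omega,y)]$ for an auxiliary random variable $\omega$ and measurable complex functions with $|\chi_1|,|\chi_2|\le1$.
\end{definition}

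Such a function is bounded by $\tau$. The constants add under sums and multiply under products. Our main example uses
\[
\phi_\tau(z)=\begin{cases}z,&|z|\le\tau,\\ \tau^2/z,&|z|>\tau.\end{cases}
\]
For $z\ne0$ and a standard Cauchy variable $\omega$,
\[
\phi_\tau(z)=\tau\sgn(z)\,e^{-|\log|z/\tau||}=\tau\sgn(z)\,\E_\omega|z/\tau|^{\mathrm i\omega}.
\]
Hence $\phi_\tau(xy)$ is $\tau$-separable. This kind of Fourier representation is standard for Schur multipliers.

From now on, \emph{level $j$} consists of the $m=2^j$ dyadic blocks $I=(x,x+1/m]$ of $(0,1]$. Suppressing $j$, we write
\[
k=n/m,\qquad H=(k/n)^s,\qquad \sigma=k^{-\gb},\qquad N=\min\{k^a,m\}.
\]
The \emph{neighborhood} of $I$ is $(x-5/m,x+6/m]$. An \emph{array} is a family of pairs $(U_I,V_I)$, each a function of the observations in the neighborhood of $I$, with the following property. For all but at most eight blocks, the observations used by $U_I$ precede those used by $V_I$ by at least $k$ steps. We write $\E^*$ for expectation under the product of the laws of $U_I$ and $V_I$.

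\begin{lemma}\label{lem:decouple}
Let $Z_I=F_I(U_I,V_I)$ for an array and $\tau$-separable functions $F_I$. Then
\[
\E\Big|\frac1m\sum_IZ_I\Big|\lesssim\frac1m\sum_I|\E^*Z_I|+\frac1m\Big(\sum_I\E^*Z_I^2\Big)^{1/2}+\frac\tau N .
\]
\end{lemma}

\begin{proof}
The exceptional blocks contribute at most $8\tau/m$. For the others, apply~\eqref{eq:cov} to real and imaginary parts in the representations of $F_I$ and $F_I^2$. This gives
\[
|\E Z_I-\E^*Z_I|\lesssim\tau k^{-a},\qquad |\E Z_I^2-\E^*Z_I^2|\lesssim\tau^2k^{-a}.
\]
Split these blocks by their position modulo $12$. Within a class, the neighborhoods are at least $k$ steps apart. Let $M_I$ be the conditional mean of $Z_I$ given the earlier variables of its class. Applying~\eqref{eq:cov} to $Z_I$ and $\sgn(M_I-\E Z_I)$ gives $\E|M_I-\E Z_I|\lesssim\tau k^{-a}$. The variables $Z_I-M_I$ of a class are orthogonal, with second moments at most $\E Z_I^2$. Add these bounds and use $(k^{-a}/m)^{1/2}\le1/N$. \qed
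\end{proof}

\subsection{Measuring Consistency with Damped Products}

We now construct the estimator, assuming that $n$ is large.

\paragraph{Levels.}
We use the levels $j_0\le j\le J$ with $k_0\le k\le K$. There are two cases, which depend only on $s,a,p$.
\begin{itemize}
\item \emph{Case I: $k_0<k_*$.} Put $K=C_1k_*$, with $C_1\ge2$ chosen in Lemma~\ref{lem:coarse}. Then $N\asymp k^a$ on all levels.
\item \emph{Case II: $k_0\ge k_*$.} Put $K=k_0n^\eta$. Then $N=m$ on all levels.
\end{itemize}
Here $\eta>0$ is fixed so small that
\begin{equation}\label{eq:eta}
\begin{gathered}
(2s+1)\eta\le\theta/s,\qquad s\eta\le\gb-\theta,\qquad \eta<1-2\theta,\\
s\eta\le(r-2)\theta\quad\text{if } r>2 .
\end{gathered}
\end{equation}
In both cases $k_0\to\infty$ and $K=o(n)$.

\paragraph{A quadratic form made of separated products.}
Let $y\in\R^n$. On a block $I$ of level $j$, let $A_jy$ be the polynomial of degree less than $D$ fitted to $y$ by least squares on the shifted block $I-2/m$. Define $B_jy$ in the same way from $I+2/m$. If a shifted block leaves $(0,1]$, use $I$ itself. Set $A_{j_0-1}=B_{j_0-1}=0$ and
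\[
Q_j(y)=\|y\|^2-\langle y-A_jy,\,y-B_jy\rangle .
\]
The error of $Q_j(g)$ is a product of two fitting errors, as in doubly robust estimation with separate training samples~\cite{NR}. We have $Q_{j_0-1}=0$ and
\[
(Q_j-Q_{j-1})(y)=\langle(A_j-A_{j-1})y,\,y-B_{j-1}y\rangle+\langle y-A_jy,\,(B_j-B_{j-1})y\rangle .
\]
In each inner product, one factor is a polynomial of degree less than $D$ on every block $I$. Expand in an orthonormal basis of these polynomials for the inner product $k^{-1}\sum_{t_i\in I}x_iy_i$. This writes $(Q_j-Q_{j-1})(Y)$ as a sum of $2D$ terms
\[
\frac1m\sum_IU_IV_I,
\]
where $U_I$ and $V_I$ are coefficients of the left and the right factor. Each of these families is an array. Indeed, unless $I=(x,x+1/m]$ is among the first four or last four blocks, $A_j$ and $A_{j-1}$ use only $(x-5/m,x-1/m]$, while $B_j$ and $B_{j-1}$ use only $(x+2/m,x+6/m]$.

After a block is rescaled to unit length, the Gram matrix of the monomials converges to a fixed positive definite matrix as $k\to\infty$. So the basis polynomials are uniformly bounded, and the fits have weights $O(1/k)$. It follows that $A_j,B_j$ have bounded operator norms and that $U_I,V_I$ are linear forms with coefficients $O(1/k)$. The fits reproduce polynomials of degree less than $D$, so for $j>j_0$ both forms annihilate such polynomials.

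Write $U_I=\mu_I+u_I$ and $V_I=\nu_I+v_I$, where $\mu_I,\nu_I$ are the means. Lemma~\ref{lem:linear}, the Cauchy--Schwarz inequality and Taylor's theorem give
\begin{gather}
\|u_I\|_q+\|v_I\|_q\lesssim\sigma,\qquad \frac1m\sum_I(\mu_I^2+\nu_I^2)\lesssim\|g\|^2,\label{eq:uv}\\
|\mu_I|,|\nu_I|\le C_0H\quad(j>j_0),\qquad \big|Q_J(g)-\|g\|^2\big|\lesssim\rho_0^2,\label{eq:smooth}
\end{gather}
where $C_0$ depends only on $s$ and $L$.

\paragraph{Damping.}
Given a radius $R\ge\rho$, define on each level $j>j_0$ a threshold $\tau$ and a function $F$. If $\gamma\le1/2$, let
\[
\tau=4C_0^2H^2+\sigma\big(\min\{R,H\}+\sigma\big)N^{1-\gamma},\qquad F(x,y)=\phi_\tau(xy).
\]
If $\gamma>1/2$, let
\[
\tau=4C_0^2H^2+N\rho_0^2\,k_0/k,\qquad F(x,y)=\clip(x)\clip(y),
\]
where $\clip$ is the projection onto $[-\sqrt\tau,\sqrt\tau]$. The estimator for radius $R$ is
\[
\hat Q_R=Q_{j_0}(Y)+\sum_{j_0<j\le J}\ \sum_{\text{arrays}}\frac1m\sum_IF(U_I,V_I).
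\]
Its error decomposes as
\begin{equation}\label{eq:dec}
\hat Q_R-\|g\|^2=\big(Q_J(g)-\|g\|^2\big)+\langle w,\eps\rangle+E_0+E_R .
\end{equation}
Here $\langle w,\eps\rangle$ is the sum of $m^{-1}\sum_I(\mu_Iv_I+\nu_Iu_I)$ over all levels and arrays. It is the derivative of $Q_J$ at $g$ in direction $\eps$, so $\|w\|\lesssim\|g\|$. The term $E_0$ is the sum of $m^{-1}\sum_Iu_Iv_I$ over the arrays of level $j_0$. The term $E_R$ is the sum, over the arrays of all other levels, of
\begin{equation}\label{eq:rem}
\frac1m\sum_I\big(F(U_I,V_I)-\mu_I\nu_I-\mu_Iv_I-\nu_Iu_I\big).
\end{equation}

\begin{lemma}\label{lem:fine}
If $R\ge\max\{\rho,\|g\|\}$, then $\E|E_R|\lesssim\Psi(R)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:HN}
\sum_jH^2/N\lesssim\rho^2 .
\end{equation}
In Case I the summands are of order $n^{-2s}k^{2s-a}$. If $2s>a$, the sum is of the order of its term at $k\asymp k_*$, which is $\rho_1^2$. Otherwise it is $\lesssim\rho_0^2k_0^{-a}\log n\lesssim\rho_0^2$. In Case II the sum is $\lesssim\rho_0^2n^{(2s+1)\eta-\theta/s}\le\rho_0^2$. Below we drop the index $I$.

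\smallskip\noindent\emph{Suppose $\gamma\le1/2$.}
Write $[x]=x\1[|x|\le\tau]$ and put
\[
Z=\phi_\tau(UV)-\mu\nu-[\mu v]-[\nu u],\qquad W=|\mu v|+|\nu u|+|uv| .
\]
Since $|\mu\nu|\le\tau/4$, the variable $Z$ is a $4\tau$-separable function of $(U,V)$, and $Z=uv$ whenever $W\le\tau/2$. Consequently
\[
|Z-uv|\lesssim\tau^{1-q}W^q,\qquad Z^2\lesssim\tau^{2-q}W^q .
\]
We have $\E^*uv=0$. By~\eqref{eq:uv}, \eqref{eq:smooth}, $q\le2$ and $(1-\gamma)q=1$,
\[
\frac1m\sum_I\E^*W^q\lesssim\sigma^q\big(\min\{R,H\}+\sigma\big)^q\le\tau^q/N .
\]
Lemma~\ref{lem:decouple} now gives $\E|m^{-1}\sum_IZ|\lesssim\tau/N$. Removing the brackets changes $Z$ by at most $\tau^{1-q}(|\mu v|^q+|\nu u|^q)$. The mean of this bound depends only on the marginal laws, and its average over $I$ is again $\lesssim\tau/N$. So~\eqref{eq:rem} has expected absolute value $\lesssim\tau/N$, and
\[
\frac\tau N\lesssim\frac{H^2}{N}+\max\{k^{-2\kappa},(nk)^{-\gamma}\}+\min\{R,H\}\,\sigma N^{-\gamma}.
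\]
The first two terms sum over the levels to $O(\rho^2)$ by~\eqref{eq:HN} and~\eqref{eq:k0}.

In Case II the last term is at most $Hn^{-\gamma}$. Its sum is $\lesssim\rho_0n^{s\eta-\gamma}\le\rho_0^2$. In Case I it is of order $\min\{R,H\}k^{-b}$. The levels with $k\ge nR^{1/s}$ contribute a geometric sum $\lesssim R(nR^{1/s})^{-b}$. On the remaining levels the term is of order $n^{-s}k^{s-b}$. If $s>b$, their sum obeys the same bound. If $s\le b$, it is $\lesssim\rho_0k_0^{-b}\log n\lesssim\rho_0^2$, because $b>\kappa$.

\smallskip\noindent\emph{Suppose $\gamma>1/2$.}
Then $q=2<r$ and $a(1-2/p)>1$. Put $T=\sqrt\tau$, $\bar u=\clip(U)-\mu$ and $\bar v=\clip(V)-\nu$. Since $|\mu|\le T/2$,
\[
|\bar u|\le\min\{|u|,2T\},\qquad |u-\bar u|\le|u|\1[|u|>T/2],
\]
and likewise for $v$. The summand of~\eqref{eq:rem} equals $\bar u\bar v+\mu(\bar v-v)+\nu(\bar u-u)$. Let $\Gamma$ be the maximum of $\E|u-\bar u|$ and $\E|v-\bar v|$ over the level. The product $\bar u\bar v$ is $4\tau$-separable, with $|\E^*\bar u\bar v|\le\Gamma^2$ and $\E^*(\bar u\bar v)^2\lesssim k^{-2}$. By Lemma~\ref{lem:decouple}, \eqref{eq:rem} has expected absolute value
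\[
\lesssim\Gamma^2+H\Gamma+(nk)^{-1/2}+H^2/N+\rho_0^2k_0/k .
\]
The last three terms sum over the levels to $O(\rho^2)$. It remains to bound $\Gamma$.

By~\eqref{eq:cov}, covariances at lag $d$ are $\lesssim d^{-a(1-2/p)}$, which is summable. So~\eqref{eq:FN} yields
\[
\P[|u|>y]\le C_\lambda\big((ky^2)^{-\lambda/2}+k(ky)^{-r}\big),
\]
and the same for $v$. We have $k\tau\ge Nk_0\rho_0^2$. This is $\gtrsim k_0^{a+1-2\kappa}$ in Case I and at least $n^{1-\eta-2\theta}$ in Case II. Both are positive powers of $n$. The ratio of the first tail term to the second is $(ky^2)^{-(\lambda-r)/2}k^{r/2-1}$. For a large fixed $\lambda$ it is therefore bounded on $y\ge T/2$. Integrating the tail gives
\[
\Gamma\lesssim(kT)^{1-r},\qquad\text{where }(kT)^2\ge Nkk_0\rho_0^2 .
\]

In Case I, \eqref{eq:k0} gives $k_0^{a+2}\ge\rho_0^{-2/\gamma}$, so $kT\gtrsim\rho_0^{1-1/\gamma}(k/k_0)^{(a+1)/2}$. Since $(1/\gamma-1)(r-1)=1$, $r>2$ and $a>1$, we get $\Gamma\lesssim\rho_0k_0/k$. Moreover,
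\[
1-\frac{2}{4s+1}\le1-\frac\theta s<\frac1{a+1}<\frac12,
\]
so $s<3/4$. As $H=\rho_0(k/k_0)^s$, the terms $\Gamma^2+H\Gamma$ sum to $O(\rho_0^2)$.

In Case II, $(kT)^2\ge nk_0\rho_0^2\ge\rho_0^{-2}$, so $\Gamma\lesssim\rho_0^{r-1}\le H$. The terms $\Gamma^2+H\Gamma$ sum to $O(\rho_0^rn^{s\eta})$, which is $O(\rho_0^2)$ by~\eqref{eq:eta}. \qed
\end{proof}

On the coarsest level the signal is not small, so the estimator does not damp. There we use damping only in the analysis.

\begin{lemma}\label{lem:coarse}
If $C_1$ and $n$ are large enough, then $|E_0|\lesssim\rho_0^2$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Fix one of the $2D$ arrays of level $j_0$. Here $k>K/2\ge k_*$, so $N=m$. Also $k/k_0$ exceeds a positive power of $n$ that does not depend on $C_1$. Put $\tau=m\rho_0^2$. By~\eqref{eq:k0}, for some $c>0$ independent of $C_1$,
\begin{equation}\label{eq:slack}
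m(\sigma^2/\tau)^q=\big((nk)^{-\gb}/\rho_0^2\big)^q\le n^{-2cq}.
\end{equation}
Let $y_l=\sigma n^{cl}$ for $0\le l\le l_*=\lceil2/c\rceil$. The event $|u_Iv_I|>\tau$ is contained in
\[
\{|v_I|>\tau/y_0\}\cup\{|u_I|>y_{l_*}\}\cup\bigcup_{l<l_*}\{|u_I|>y_l,\ |v_I|>\tau/y_{l+1}\}.
\]
For a non-exceptional block, mixing, Markov's inequality and~\eqref{eq:slack} bound its probability by $l_*\alpha(\lceil k\rceil)+O(n^{-cq}/m+n^{-2})$. For an exceptional block, the probability is at most $\P[|u_I|>\sqrt\tau]+\P[|v_I|>\sqrt\tau]=o(1)$. Hence
\[
\P\big[\max_I|u_Iv_I|>\tau\big]\le C(k_*/k)^{a+1}+o(1),
\]
with $C$ independent of $C_1$. This is at most $\delta/(16D)$ for large $C_1$ and $n$.

Outside this event, $u_Iv_I=\phi_\tau(u_Iv_I)$ for all $I$. We have $|\phi_\tau(x)-x|\le\tau^{1-q}|x|^q$ and $\phi_\tau(x)^2\le\tau^{2-q}|x|^q$. Also $\E^*u_Iv_I=0$, and $\E^*|u_Iv_I|^q\lesssim\tau^q/m$ by~\eqref{eq:slack}. Lemma~\ref{lem:decouple} gives
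\[
\E\Big|\frac1m\sum_I\phi_\tau(u_Iv_I)\Big|\lesssim\frac\tau m=\rho_0^2 .
\]
Markov's inequality and a union bound over the arrays finish the proof. \qed
\end{proof}

It remains to choose $R$ from the data, which we do in the spirit of Lepski~\cite{Lep}.

\begin{theorem}\label{thm:upper}
Let $s,a,L>0$, $p\in(1,\infty]$ and $\delta\in(0,1)$. There is a constant $C$, and for every $n$ an estimator $\hat Q$, such that every law in $\cP$ satisfies
\[
\P\big[\,|\hat Q-\|g\|^2|\le C\,\Psi(\|g\|)\big]\ge1-\delta .
\]
\end{theorem}

\begin{proof}
For bounded $n$ take $\hat Q=0$, so let $n$ be large. Consider the radii $\rho,2\rho,4\rho,\dots$ up to the first one that is at least $L$. Let $R_*$ be the smallest of them with $R_*\ge\|g\|$.

The first three terms on the right of~\eqref{eq:dec} do not depend on $R$. By~\eqref{eq:smooth} and Lemmas~\ref{lem:linear} and~\ref{lem:coarse}, they are $O(\rho^2+\|g\|n^{-\gb})$ with probability at least $1-\delta/2$. Apply Lemma~\ref{lem:fine} and Markov's inequality to each radius $R\ge R_*$, and note that $\sum_{R\ge R_*}(R_*/R)^{1/2}\lesssim1$. With probability at least $1-\delta$, all these radii satisfy
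\begin{equation}\label{eq:all}
|\hat Q_R-\|g\|^2|\le C_2\Psi(R)(R/R_*)^{1/2}\le3C_2\rho^{1/2}R^{3/2}.
\end{equation}
Here $C_2\ge1$ is a constant and the second step uses~\eqref{eq:psi}. Put $C_3=(48C_2)^2$. The right side is at most $R^2/16$ when $R>C_3\rho$.

Say that $R$ \emph{qualifies} if $R\le C_3\rho$ or $\hat Q_R>R^2/8$. Let $\hat R$ be the largest qualifying radius, and put $\hat Q=\hat Q_{\hat R}$.

Assume~\eqref{eq:all}. If $R_*>C_3\rho$, then $\|g\|>R_*/2$ and so $\hat Q_{R_*}>3R_*^2/16$. Thus $R_*$ always qualifies. A radius with $R>C_3\rho$ and $R\ge4R_*$ has $\hat Q_R\le R^2/16+R^2/16$ and does not qualify. Hence $R_*\le\hat R\le C_3R_*\lesssim\|g\|+\rho$. The claim follows from the first inequality of~\eqref{eq:all} and from~\eqref{eq:psi}. \qed
\end{proof}

For $\delta<1/4$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the minimax error over $\cP(R)$ is of order $\Psi(R)$ for every $R\in[\rho,1]$. For $R<\rho$ it is of order $R^2$, which the estimate $0$ attains.

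\section{Evaluation of the Rate}\label{sec:eval}

\subsection{Comparison with the Local MSE}

Independent noise with four moments, as in~\cite{HVH}, satisfies our mixing condition for every $a$. For $s>1/4$ and large $a$, we recover the classical rate $n^{-4s/(4s+1)}+Rn^{-1/2}$. By contrast, the worst-case bias of the local MSE is $\gtrsim n^{-2s/(2s+1)}$ for every $k$. Indeed, independent signs as noise give a bias of order $1/k$ at $g=0$, and Example~\ref{ex:lmse} with $h\asymp(k/n)^s$ gives a bias of order $(k/n)^{2s}$.

Table~\ref{tab} shows further cases. In the first row the classical rate survives mixing of order $a=2$. In the second, dependence worsens only the nonparametric term. The third allows infinite variance. In the last two, a fractional power of $R$ dominates over a polynomial range of radii. In the fourth row this range includes $R=n^{-x}$ for $0.05<x\le0.08$. So the rates at $R=\rho$ and $R=1$ do not combine by the classical formula into the rate in between.

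\begin{table}[t]
\centering
\caption{The minimax error for $\rho\le R\le1$.}\label{tab}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}l}
\toprule
$s$&$a$&$p$&order of $\Psi(R)$\\
\midrule
$1$&$2$&$4$&$n^{-4/5}+Rn^{-1/2}$\\
$1/2$&$1$&$\infty$&$n^{-3/5}+Rn^{-1/2}$\\
$1$&$3$&$3/2$&$n^{-4/9}+Rn^{-1/4}$\\
$1/2$&$1/9$&$\infty$&$n^{-19/109}+R^{7/9}n^{-1/9}+Rn^{-1/10}$\\
$1/4$&$1/19$&$\infty$&$n^{-3/40}+R^{15/19}n^{-1/19}+Rn^{-1/20}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Signals with Jumps}

Abrupt drift produces jumps. A bounded number of them does not change the worst-case rate.

\begin{corollary}
For $\delta<1/4$, the minimax error over $\cP$ is of order $n^{-\vartheta}$, where
\[
\vartheta=\min\Big\{\frac12,\ \gamma,\ \frac{2s\kappa}{s+\kappa}\Big\}.
\]
The same holds if $g$ is only required to agree with a function of H\"older norm at most $L$ on each interval of an unknown partition into at most $L+1$ intervals. In particular, the rate $n^{-1/2}$ is attainable if and only if $1/a+2/p\le1$ and $1/s+1/\kappa\le4$.
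\end{corollary}

\begin{proof}
Both $\rho_1^2$ and $n^{-b}$ are at most $n^{-\gamma}$. If $2s\gb/(2s+\gb)\le\gb/2$, then $2s\le\gb$, and hence $2s\gb/(2s+\gb)\ge s>\theta$. So $\theta\le\gb/2$ forces $\theta=s\kappa/(s+\kappa)$. This shows $\Psi(1)\asymp n^{-\vartheta}$ and proves the first claim.

For the second claim only the upper bound is needed. Decrease $s$, if necessary, until $2s\kappa/(s+\kappa)=\vartheta$. This enlarges the class. Now $\theta=\vartheta/2$ and $k_0=\rho_0^{-1/\kappa}\le n^{1/(a+2)}$, so we are in Case I. Use $\hat Q_R$ with $R=\max\{L,1\}$.

The bounds on $\langle w,\eps\rangle$ and $E_0$ do not use smoothness. On each level, $O(1)$ blocks have a break point in their neighborhood. These add $O(k_0/n)$ to the error of $Q_J(g)$. Each of their summands in~\eqref{eq:rem} has expected absolute value $\lesssim\tau+1$. The proof of Lemma~\ref{lem:fine} applies to the other blocks. The additional error is thus
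\[
\lesssim\sum_j\frac{\tau+1}{m}\lesssim\Psi(R)+\frac Kn\lesssim n^{-\vartheta},
\]
since $K/n\asymp n^{-a/(a+1)}\le n^{-\gamma}$. \qed
\end{proof}

\subsection{Fitted Models}\label{sec:fitted}

The experiments of~\cite{HVH} fit polynomial and trigonometric models to the series that is then assessed. A theorem for a fixed model does not cover this. The following statement does, whatever fitting procedure is used.

\begin{corollary}
Let $\cC$ be a fixed finite-dimensional space of functions with finite H\"older norm. Let $f$ have H\"older norm at most $L$, and let the noise be as in Definition~\ref{def:class}. For large $n$ there is a data-dependent function $\hat Q:\cC\to\R$ such that, with probability at least $1-\delta$,
\[
\big|\hat Q(h)-\|f-h\|^2\big|\lesssim\Psi(\|f-h\|)\qquad\text{for all }h\in\cC .
\]
The constant may also depend on $\cC$.
\end{corollary}

\begin{proof}
We use Le Cam's device of discretizing a preliminary estimate. For large $n$, the norm $\|\cdot\|$ and the H\"older norm are equivalent on $\cC$, uniformly in $n$. Let $f_\cC$ be the orthogonal projection of $f$ onto $\cC$. Project $X$ onto $\cC$, round its coordinates in an orthonormal basis to multiples of $n^{-\gb}$, and call the result $\tilde f$.

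By Lemma~\ref{lem:linear}, $\|\tilde f-f_\cC\|\lesssim n^{-\gb}$ with probability at least $1-\delta/2$. At most $M=O(1)$ lattice points satisfy this bound. They are deterministic, and their differences from $f$ have uniformly bounded H\"older norms. Apply Theorem~\ref{thm:upper} to each of them, with a larger $L$ and error probability $\delta/(2M)$. With total probability at least $1-\delta$, the estimate $\tilde Q$ computed from $X-\tilde f$ is then also within $O(\Psi(\|f-\tilde f\|))$ of $\|f-\tilde f\|^2$.

Put $\hat Q(h)=\tilde Q+\|\tilde f-h\|^2$. We have
\[
\|f-h\|^2=\|f-\tilde f\|^2+\|\tilde f-h\|^2+2\langle f_\cC-\tilde f,\tilde f-h\rangle .
\]
Both $\|f-\tilde f\|$ and $\|\tilde f-h\|$ are at most $\|f-h\|+O(n^{-\gb})$. The claim follows from the Cauchy--Schwarz inequality and~\eqref{eq:psi}. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined how accurately the MSE of a model can be measured from one series with polynomially mixing, heavy-tailed noise. The answer is sharp up to constants for every size of the MSE, and damped products of separated windows attain it.

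Three questions remain. The estimator uses $s,a,p,L$, and we have not studied adaptation to them. The confidence level is fixed, and the dependence on $\delta$ is not optimized. Finally, the lower bounds use non-stationary noise, so stationarity might permit faster rates.

\begin{thebibliography}{99}
\bibitem{BR} Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a Ser.~A \textbf{50}, 381--393 (1988)
\bibitem{CCT} Collier, O., Comminges, L., Tsybakov, A.B.: Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Statist. \textbf{45}, 923--958 (2017)
\bibitem{DM} Dedecker, J., Merlev\`ede, F.: Convergence rates in the law of large numbers for Banach-valued dependent variables. Theory Probab. Appl. \textbf{52}, 416--438 (2008)
\bibitem{DH} Dette, H., Heinrichs, F.: A distribution free test for changes in the trend function of locally stationary processes. arXiv:2005.11132 (2020)
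\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I.: Sub-Gaussian mean estimators. Ann. Statist. \textbf{44}, 2695--2725 (2016)
\bibitem{DN} Donoho, D.L., Nussbaum, M.: Minimax quadratic estimation of a quadratic functional. J. Complexity \textbf{6}, 290--323 (1990)
\bibitem{Fan} Fan, J.: On the estimation of quadratic functionals. Ann. Statist. \textbf{19}, 1273--1294 (1991)
\bibitem{HVH} Hinder, F., Vaquet, V., Hammer, B.: A remark on concept drift for dependent data. arXiv:2312.10212 (2023)
\bibitem{IS} Ingster, Y.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2003)
\bibitem{LM} Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Statist. \textbf{28}, 1302--1338 (2000)
\bibitem{Lep} Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. \textbf{35}, 454--466 (1990)
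\bibitem{LCWY} Li, M., Chen, Y., Wang, T., Yu, Y.: Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987 (2023)
\bibitem{LT} Lovas, A., Tukora, M.: Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974 (2026)
\bibitem{MS} Marteau, C., Sapatinas, T.: Minimax signal detection under weak noise assumptions. arXiv:1611.09008 (2016)
\bibitem{NR} Newey, W.K., Robins, J.M.: Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138 (2018)
\bibitem{PK} Park, Y., Kwon, J.: Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490 (2026)
\bibitem{Rio93} Rio, E.: Covariance inequalities for strongly mixing processes. Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{29}, 587--597 (1993)
\bibitem{Rio95} Rio, E.: A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. Ann. Probab. \textbf{23}, 918--937 (1995)
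\bibitem{Rio17} Rio, E.: Asymptotic Theory of Weakly Dependent Random Processes. Springer (2017)
\bibitem{WYT} Wang, Y., Yang, P., Tsybakov, A.B.: Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778 (2024)
\bibitem{Zhou} Zhou, Z.: Nonparametric specification for non-stationary time series regression. arXiv:1402.0722 (2014)
\end{thebibliography}

\end{document}
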